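# A SHORT PROOF THAT MAXIMUM WEIGHT MATCHINGS CAN BE FOUND BY A POLYNOMIAL CUTTING-PLANE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract :**

MINOUX (1982) showed that a maximum weight matching in a graph with $N$ vertices can be found in $O(N^4)$ time by a cutting-plane algorithm. His algorithm generates at most $N^2/2$ cuts, and its linear programs reduce to continuous matching problems on shrunken graphs. We give a short, self-contained proof of this theorem for arbitrary real weights, with at most $N(N+2)/8$ cuts. As in the original, the linear programs carry a cardinality constraint, they are solved combinatorially, and cuts may be discarded.

The algorithm is a version of EDMONDS' primal-dual method. We normalize its dual variables so that those of the vertices never decrease. One linear identity then shows both that each blossom cuts off an optimal solution of the current linear program and that few blossoms are formed. An optimum matching of every feasible cardinality, an optimal dual solution and the matching polytope theorem are obtained at the same time.

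## 1. - INTRODUCTION AND PROBLEM STATEMENT

Let $G=[X,U]$ be a simple graph with $N$ vertices and a real weight $w_u$ on each edge $u$. A *matching* is a set of pairwise disjoint edges, and $\nu$ denotes the largest cardinality of a matching. The problem is to find a matching $K$ whose weight $w(K)=\sum_{u\in K}w_u$ is as large as possible.

EDMONDS (1965a, b) solved this problem in polynomial time and showed that one inequality for each odd set of vertices completes the description of the matching polytope. PADBERG and RAO (1982) showed how to find a violated inequality efficiently. MINOUX (1982), answering a question of HOLM, gave a cutting-plane algorithm with a polynomial number of cuts. His proof uses longest paths in a bipartite double cover and a conditional theorem that transfers optimal solutions across one shrinking. It also needs an interpolation of dual solutions at each expansion, an induction on nested pseudo-vertices, and a final reconstruction of the dual solution.

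For perfect matchings, CHANDRASEKARAN, VÉGH and VEMPALA (2016) obtained convergence in $O(N\log N)$ rounds with an arbitrary linear programming solver. They perturb the weights, select dual solutions by a second linear program, and couple the process with an auxiliary combinatorial algorithm. They also describe an earlier, simplex-based method of BUNCH (1997). CHEN et al. (2019) replace the explicit perturbation by further linear programs. AHN et al. (2015) solve $O(N^2)$ linear programs on shrunken graphs with randomly perturbed weights, and also argue by coupling. Our subject is MINOUX's theorem, and we make no claim about arbitrary solvers.

Two points have to be established.

- *Each cut separates an optimal solution of the current linear program.* This solution is the average of two matchings, plus half an edge. Its optimality is read from a dual solution that is kept on the initial graph throughout (sections 2, 3 and 4.3).
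- *There are few cuts.* When a vertex is reached by an even alternating path, its dual variable equals the weight lost by leaving it exposed. This loss bounds the variable until the next augmentation. The variable cannot decrease either, so it stays fixed, and the count follows (section 4.4).

None of the devices listed above is needed. To discard a cut we simply erase it, and no alternating path has to be followed through later shrinkings or expansions.

The operations of the algorithm (alternating forests, shrinking, change of dual variables) are those of EDMONDS. The use of half-integer cardinalities and the weights on the shrunken graph are taken from MINOUX. The optimality of EDMONDS' intermediate matchings for their cardinality is known; see KAIBEL and WALTER (2017), who trace it to LAWLER (1976). The critical families of section 3 are essentially those of CHANDRASEKARAN et al. The link between dual variables and optimum matchings that miss one vertex is used by CYGAN, GABOW and SANKOWSKI (2012). The persistence of outer vertices (Lemma 3) is a classical feature of EDMONDS' method; see SCHRIJVER (2003, chapter 26). Our contribution is the short derivation of the cutting-plane theorem, persistence included, from identity (1) below.

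We write $\omega(i)$ for the set of edges incident to $i$, and $U_S$ for the set of edges with both ends in $S$. For $U'\subseteq U$ we put $x(U')=\sum_{u\in U'}x_u$. Sets of edges are identified with their characteristic vectors, and $\triangle$ denotes symmetric difference. Arithmetic operations and comparisons are counted at unit cost.

## 2. - THE CONTINUOUS MATCHING PROBLEM WITH CUTS

### 2.1. - The augmented linear program

A *continuous matching* is a vector $x\ge0$ with $x(\omega(i))\le1$ for every vertex $i$. It *saturates* $i$ when equality holds, and its *cardinality* is $x(U)$.

For an odd set $S\subseteq X$ put $f_S=(|S|-1)/2$. Every matching satisfies the *cut* $x(U_S)\le f_S$. Given a family $\mathcal F$ of odd sets of size at least 3, consider

$$
(P[\mathcal F,q])\quad
\begin{cases}
\text{Maximize } w\cdot x \text{ over the continuous matchings such that}\\
x(U_S)\le f_S\quad(S\in\mathcal F),\\
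x(U)=q .
\end{cases}
$$

A *dual solution* consists of numbers $\pi_i\ge0$ $(i\in X)$, $\mu_S\ge0$ $(S\in\mathcal F)$ and a real $\lambda$, such that every edge $u=(i,j)$ has a nonnegative *slack*

$$
\sigma_u=\lambda+\pi_i+\pi_j+\sum_{S\in\mathcal F:\ u\in U_S}\mu_S-w_u .
$$

An edge with zero slack is *tight*.

### 2.2. - Optimality conditions

Fix a dual solution. A continuous matching $x$ is *admissible* if it uses only tight edges and $x(U_S)=f_S$ for all $S\in\mathcal F$. It is *complementary* if, in addition, it saturates every vertex with $\pi_i>0$.

**Property 1 :**

*Let $x$ be complementary, and let $y$ be a continuous matching satisfying the cuts of $\mathcal F$. Then*

$$
w\cdot x-w\cdot y=\lambda\,\big(x(U)-y(U)\big)+\sum_u\sigma_uy_u+\sum_i\pi_i\big(1-y(\omega(i))\big)+\sum_{S\in\mathcal F}\mu_S\big(f_S-y(U_S)\big),\tag{1}
$$

*and every term of the three sums is nonnegative. Hence $x$ is optimal for $(P[\mathcal F,x(U)])$. If $\mathcal F$ is empty, every optimal solution of this program is complementary.*

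*Proof :* By the definition of the slacks,

$$
w\cdot y=\lambda\,y(U)+\sum_i\pi_i\,y(\omega(i))+\sum_S\mu_S\,y(U_S)-\sum_u\sigma_uy_u .
$$

For the complementary vector $x$, the same formula reads

$$
w\cdot x=\lambda\,x(U)+\sum_i\pi_i+\sum_S\mu_Sf_S .\tag{2}
$$

Subtraction gives (1). A vector $y$ of the same cardinality as $x$ is therefore optimal exactly when all three sums vanish. □

The proof remains valid in the presence of parallel edges.

## 3. - RELATIONS BETWEEN SOLUTIONS ON THE SHRUNKEN GRAPH AND ON THE INITIAL GRAPH

### 3.1. - Critical families

The family $\mathcal F$ is *critical*, with respect to a dual solution, if the following two conditions hold.

- Any two members are disjoint, or one contains the other.
- For every $S\in\mathcal F$ and $v\in S$, we are given a matching $L(S,v)$ of tight edges that covers exactly $S-\{v\}$ and has $f_T$ edges in $U_T$ for each member $T\subseteq S$.

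In this section $\mathcal F$ is critical. Its maximal members, together with the singletons contained in no member, partition $X$ into *blocks*. For a singleton we put $L(\{v\},v)=\emptyset$. The *shrunken graph* $G/\mathcal F$ has the blocks as vertices, and its edges are the edges of $G$ that join different blocks.

### 3.2. - Lifting a solution

Let $\bar x$ be a continuous matching of $G/\mathcal F$ that uses only tight edges, extended by zero inside the blocks. Choose a vertex $r_B$ in each block $B$. For $v\in B-\{r_B\}$ put $t_v=\bar x(\omega(v))$, and define $t_{r_B}$ by $\sum_{v\in B}t_v=1$. The *lift* of $\bar x$ is

$$
x=\bar x+\sum_B\sum_{v\in B}t_v\,L(B,v).
$$

**Lemma 1 :**

*The lift is an admissible continuous matching of cardinality $\bar x(U)+\sum_Bf_B$. Its unsaturated vertices are the $r_B$ of the blocks not saturated by $\bar x$. It is integer, or half-integer, whenever $\bar x$ is.*

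*Proof :* Let $d_B\le1$ be the degree of $\bar x$ at $B$. Then $t_{r_B}=\bar x(\omega(r_B))+1-d_B\ge0$, so inside $B$ the vector $x$ is a convex combination of the matchings $L(B,v)$. This gives the tightness of the edges used, the equalities $x(U_T)=f_T$, and the cardinality.

The degree of $x$ at $v\in B$ is $\bar x(\omega(v))+1-t_v$. This equals $1$ if $v\ne r_B$, and $d_B$ if $v=r_B$. The last assertion is clear from the formula. □

Put $m_B=\min_{i\in B}\pi_i$. Unless otherwise stated, we choose $r_B$ with $\pi_{r_B}=m_B$. To an edge $u=(i,j)$ with $i\in B$ and $j\in B'\ne B$, we give the weight

$$
\bar w_u=w_u-(\pi_i-m_B)-(\pi_j-m_{B'}).
$$

**Theorem 1 :**

*Let $\mathcal F$ be critical. Let $\bar x$ be a continuous matching of $G/\mathcal F$, of cardinality $\bar q$, that uses only tight edges and saturates every block with $m_B>0$. Then $\bar x$ is optimal for the continuous matching problem on $G/\mathcal F$ with weights $\bar w$, cardinality $\bar q$ and no cuts. Every optimal solution of that problem has a complementary lift, which is therefore optimal for $(P[\mathcal F,\bar q+\sum_Bf_B])$.*

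*Proof :* No member of $\mathcal F$ contains an edge $u$ joining two blocks $B\ne B'$, so

$$\lambda+m_B+m_{B'}-\bar w_u=\sigma_u.$$

Thus $(m,\lambda)$ is a dual solution on $G/\mathcal F$, with the same slacks, and $\bar x$ is complementary to it. By Property 1, $\bar x$ is optimal and every optimal solution is complementary to $(m,\lambda)$. By Lemma 1, the lift of such a solution is admissible, and its unsaturated vertices satisfy $\pi_{r_B}=m_B=0$. □

## 4. - THE CUTTING-PLANE ALGORITHM

### 4.1. - Outline of the algorithm

We maintain a family $\mathcal F$, a dual solution and a matching $K$, subject to the condition

**(I)** $\mathcal F$ is critical and $K$ is complementary.

*Step $p$* is the period during which $|K|=p$. The matching $K$ does not change during a step. We solve $(P[\mathcal F,p+\frac12])$, and its solution yields either a cut or an optimum matching with $p+1$ edges.

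By (I), $K$ matches all vertices but one of each block within that block. Its remaining edges therefore form a matching $\bar K$ of $G/\mathcal F$. A block not saturated by $\bar K$ contains an exposed vertex of $K$, so it has $m_B=0$.

An *alternating forest* is a rooted forest of tight edges of $G/\mathcal F$ with two properties. Its roots are the blocks not saturated by $\bar K$. Each block of odd depth has exactly one child, namely its mate in $\bar K$.

Blocks of even depth are *outer*, blocks of odd depth are *inner*, and blocks outside the forest are *free*. Each edge of $\bar K$ either joins an inner block to its child or joins two free blocks.

If $B$ is outer, $P_B$ denotes the path from $B$ to its root. The matching $\bar K\triangle P_B$ uses only tight edges and has $|\bar K|$ edges. It leaves unsaturated the block $B$ and the roots of the other trees.

### 4.2. - Statement of the algorithm

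**Algorithm 1**

**(a)** *Initialization.* Set $\mathcal F=\emptyset$, $K=\emptyset$, $\pi=0$ and $\lambda=\max(0,\max_uw_u)$.

**(b)** Erase from $\mathcal F$ every set with $\mu_S=0$. Start a new forest consisting of the roots alone.

**(c)** While a tight edge joins an outer block to a free block, attach the latter to the forest, followed by its mate.

**(d)** *Primal solution.* If no tight edge joins two distinct outer blocks, go to (e). Otherwise let $u$ be such an edge, joining $B$ and $B'$. Put

$$
\bar x=\tfrac12\big[(\bar K\triangle P_B)+(\bar K\triangle P_{B'})+\{u\}\big],
$$

and let $x$ be its lift.

- **(d1)** *Augmentation.* If $B$ and $B'$ lie in different trees, replace $K$ by the lift of $\bar K\triangle(P_B\cup\{u\}\cup P_{B'})$ and go to (b).
- **(d2)** *Cut.* Otherwise $u$ closes an odd cycle $\gamma$ in the forest. Let $S$ be the union of its blocks. Add $S$ to $\mathcal F$ with $\mu_S=0$, shrink $\gamma$ in the forest to the single block $S$, and go to (c).

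**(e)** *Dual change.* Put $k_B=0$, $1$ or $2$ according as $B$ is outer, free or inner. Make the following changes, the last two for every block $B$:

$$
\lambda\leftarrow\lambda-2\varepsilon,\qquad
\pi_i\leftarrow\pi_i+k_B\,\varepsilon\ \ (i\in B),\qquad
\mu_B\leftarrow\mu_B+2(1-k_B)\,\varepsilon\ \ (\text{if }B\in\mathcal F).
$$

Take the largest $\varepsilon$ for which the result is a dual solution, and go to (b). If $\varepsilon$ is unbounded, stop.

### 4.3. - Validity of the algorithm

**Lemma 2 :**

*(i) In (d), during step $p$, the vector $\bar x$ is optimal for the continuous problem of Theorem 1, and $x$ is a half-integer optimal solution of $(P[\mathcal F,p+\frac12])$. In case (d2), $x$ violates the new cut.*

*(ii) Condition (I) always holds, including at intermediate values of $\varepsilon$ in (e).*

*(iii) In (e), $\varepsilon>0$.*

*Proof :* Condition (I) holds after (a), and erasing sets with $\mu_S=0$ preserves it. We assume (I) and examine (d) and (e).

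*Operation (d).* The matching $\bar K\triangle P_B$ misses $B$, and $\bar K\triangle P_{B'}$ misses $B'$. So $\bar x$ is a continuous matching, of cardinality $|\bar K|+\frac12$. It uses only tight edges and saturates every block that is not a root. Lemma 1 and Theorem 1 give the first assertion of (i).

In case (d1), the new matching of $G/\mathcal F$ has one more edge than $\bar K$, and Theorem 1 applies to it as well. Its lift is a complementary matching with $p+1$ edges.

In case (d2), $\bar x$ equals $\frac12$ on each edge of $\gamma$. Hence $x$ saturates all of $S$ and uses no edge leaving $S$, so that

$$
x(U_S)=|S|/2>f_S .
$$

The set $S$ is odd, being a union of an odd number of blocks, and adding it changes no slack. To construct $L(S,v)$, delete from $\gamma$ the block $C$ containing $v$ and take the perfect matching of the remaining path. Lift it with $r_C=v$ and keep the edges inside $S$. By Lemma 1 this matching has the required properties, so the enlarged family is critical.

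The block of $\gamma$ nearest to the root is outer, since an inner block has only one child. The other blocks of $\gamma$ are paired along $\gamma$ by $\bar K$. It follows that $K$ has $f_S$ edges in $U_S$, so $K$ remains complementary. It also follows that shrinking $\gamma$ leaves an alternating forest in which $S$ is outer and the other blocks keep their types.

*Operation (e).* The slack of an edge inside a block $B$ changes by

$$-2\varepsilon+2k_B\varepsilon+2(1-k_B)\varepsilon=0,$$

so $\mathcal F$ remains critical. The slack of an edge between distinct blocks $B$ and $B'$ changes by $(k_B+k_{B'}-2)\varepsilon$, which is zero for the edges of $\bar K$. The exposed vertices of $K$ lie in roots and keep $\pi_i=0$. Thus $K$ remains complementary.

A slack decreases only on an edge from an outer block to a free block or to another outer block. By (c) and (d), no such edge is tight. A multiplier $\mu_B$ decreases only if $B$ is inner. Any set with multiplier zero has been added since the last execution of (b), and therefore lies in an outer block. Hence $\varepsilon>0$. □

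### 4.4. - Finite convergence and complexity

**Lemma 3 :**

*If a vertex $v$ lies in an outer block at some moment of step $p$, then it lies in an outer block at every later execution of (e) in that step.*

*Proof :* At the given moment, let $B$ be the block of $v$. Lift $\bar K\triangle P_B$ with $r_B=v$. By Lemma 1 we obtain an admissible matching $K_v$ with $p$ edges that misses $v$, and whose other exposed vertices have $\pi_i=0$. Identity (1) gives

$$
\pi_v=w(K)-w(K_v).
$$

Being a matching, $K_v$ satisfies all cuts, including those added later. At every later moment of the step, (1) therefore gives

$$
\pi_v\le w(K)-w(K_v).
$$

The right-hand side is fixed and $\pi_v$ never decreases, so $\pi_v$ is constant for the rest of the step. But (e) strictly increases $\pi_i$ at every vertex outside the outer blocks. □

**Theorem 2 :**

*For every simple graph with real edge weights, Algorithm 1 has the following properties.*

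1. *Each cut generated in step $p$ is violated by a half-integer optimal solution of the current program $(P[\mathcal F,p+\frac12])$. This solution is the lift of an optimal solution of a continuous matching problem on $G/\mathcal F$.*
2. *Step $p$ generates at most $p$ cuts. The total number of cuts is at most $\nu(\nu+1)/2\le N(N+2)/8$.*
3. *The algorithm stops after $O(N^4)$ operations.*
4. *It runs through steps $p=0,1,\dots,\nu$, and in step $p$ the matching $K$ has maximum weight among the matchings with $p$ edges. The heaviest of these matchings is thus a maximum weight matching of $G$.*

*Proof :* Assertion 1 is Lemma 2(i).

*Assertion 2.* The cycle $\gamma$ of a new cut contains an edge of $\bar K$, and this edge is then enclosed in an outer block. We claim that it stays inside a block until the end of the step.

Within a step, blocks are broken up only by an execution of (b) that follows (e). By Lemma 3, the block containing our edge is outer at that execution of (e). It receives a positive multiplier and is not erased, which proves the claim.

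Each cut of the step thus uses up a different edge of $K$, and there are at most $p$ cuts. Summing over $p\le\nu\le N/2$ gives the total.

*Assertion 3.* Consider two consecutive executions of (e) in the same step. Suppose that no cut is added or erased between them, and that the outer blocks are the same in both. The inner blocks, being the mates of the outer ones, are also the same. The second dual change then extends the first in the same direction, contrary to the maximality of $\varepsilon$.

So between the two executions a cut is added, or a cut is erased, or the set of vertices in outer blocks changes. By Lemma 3 this set can only grow, so it changes at most $N$ times per step. Over the whole run there are no more erasures than additions. The total number of executions of (e) is therefore at most

$$(\nu+1)(N+1)+\nu(\nu+1)=O(N^2).$$

Operation (d) yields at most $\nu$ augmentations and $\nu(\nu+1)/2$ cuts. Hence every operation is executed $O(N^2)$ times.

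Each execution costs $O(N^2)$. The family $\mathcal F$ is nested and so has $O(N)$ members, from which the blocks can be recomputed directly. With the slacks stored, (c), the test in (d), and (e) require a bounded number of scans of the edges. A lift costs $O(N^2)$, and each of the at most $N$ new matchings $L(S,v)$ is assembled from stored ones in $O(N)$ operations.

*Assertion 4.* The optimality of $K$ follows from (I) and Property 1. When the algorithm stops, (I) holds for arbitrarily negative $\lambda$. A matching $K'$ with $|K|+1$ edges would satisfy $w(K)-w(K')\ge-\lambda$ for all these values, by (1). This is impossible, so $|K|=\nu$. □

### 4.5. - A dual optimal solution and the matching polytope

The parameter $\lambda$ starts at a nonnegative value and decreases to $-\infty$ in the course of the dual changes. Record $K$, $\pi$ and $\mu$ when $\lambda=0$, if necessary at an intermediate value of $\varepsilon$.

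By (1), $K$ maximizes $w\cdot x$ over all continuous matchings that satisfy the cuts of $\mathcal F$, with no constraint on the cardinality. A fortiori it is optimal over the polytope

$$
\mathcal P=\{x\ge0:\ x(\omega(i))\le1\ \ (i\in X),\quad x(U_S)\le f_S\ \ (S\subseteq X,\ |S|\text{ odd})\}.
$$

Put $\mu_S=0$ for $S\notin\mathcal F$. Then $(\pi,\mu)$ is feasible for the dual of this last problem. By (2) its value is $w(K)$, so it is optimal.

**Theorem 3** (EDMONDS 1965b) **:**

*The extreme points of $\mathcal P$ are the matchings of $G$.*

*Proof :* Each extreme point is the unique maximizer of some linear function, and we have just seen that every linear function is maximized by a matching. Conversely, a matching is a 0-1 point of $\mathcal P\subseteq[0,1]^U$ and is therefore extreme. □

### 4.6. - An example

Take a triangle on $S=\{1,2,3\}$ whose edges have weight 10. Add the edges $(1,4)$, $(2,5)$, $(3,6)$, with weights 7, 6, 5. Initially $\lambda=10$.

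*Step 0* selects a triangle edge, say $(1,2)$.

*Step 1* finds the solution equal to $\frac12$ on the triangle, of weight 15, and adds the cut for $S$. A dual change gives $\lambda=7$ and $\mu_S=3$. The edge $(1,4)$ is now tight, and $K$ becomes $\{(1,4),(2,3)\}$, of weight 17.

*Step 2* makes three dual changes. After the first, $\lambda=5$ and $S$ becomes inner. After the second, $\lambda=2$ and $\mu_S=0$, so the cut is erased. After the third, $\lambda=1$ and $\pi=(5,5,4,1,0,0)$. Then $K$ becomes $\{(1,4),(2,5),(3,6)\}$, of weight 18.

In *step 3* all blocks are free and $\varepsilon$ is unbounded. At $\lambda=0$ we record $\pi=(5.5,\,5.5,\,4.5,\,1.5,\,0.5,\,0.5)$, whose sum is 18.
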